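# Acyclic programs with negative noise probabilities represent every non-extreme nested Markov distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic probabilistic logic programs (PLPs), and more generally finite-valued Bayesian networks, in which prescribed groups of variables may share any finite amount of hidden noise, and probabilities may be negative. We determine what each such structure can represent. A family of interventional distributions is representable if and only if it obeys three equalities of Tian and Pearl. Consequently, a non-extreme (strictly positive) distribution is representable if and only if it is nested Markov. Over Boolean variables, it then has a negation-free program in which no noise atom is used by more than two heads. This proves a conjecture of Becsi and Hoban for non-extreme distributions. Examples show that the restrictions to acyclic structures and non-extreme distributions are both needed.

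The construction also applies to models with nonnegative probabilities. For these, the three equalities generate every polynomial equality among the interventional distributions, and a causal effect that they do not identify is unidentified at almost every model with positive tables.

*Keywords:* Negative probability, Shared noise, Representation, Nested Markov model, Canonical form

## 1. Introduction

Languages such as ICL [15] explain dependencies by independent noise variables and rules that read them. Buchman and Poole [4] allowed the noise to have negative probabilities, provided the distribution of the other variables stays nonnegative. They showed that negation-free rules can then express any non-extreme Bayesian network. In their construction each rule has its own noise. Programs often *share* noise between rules, however, and a modeler usually knows which variables can share it. What can a program with a given pattern of sharing represent?

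With nonnegative probabilities, the pattern imposes both equalities and inequalities. The equalities include conditional independences and the constraints of Verma and Pearl [19], and they define the *nested Markov model* [16,18]. The inequalities include Bell's, and have no known general description.

In this paper we show that, for acyclic programs and non-extreme distributions, negative probabilities preserve all of the equalities and remove all of the inequalities (Theorem 2). We derive this from a stronger result, which represents the outcomes of all interventions by a single model (Theorem 1). The construction extends to relational programs with fixed populations (Theorem 3). It also gives two completeness results for causal models with nonnegative probabilities (Theorems 4 and 5).

Abramsky and Brandenburger [1] and Al-Safi and Short [2] showed that negative probabilities produce all non-signaling correlations in Bell experiments, which have one shared source. Becsi and Hoban [3] conjectured that they produce exactly the nested Markov model in every network. They proved this for tree-structured correlation scenarios, which have no edges between observed variables, and related negative noise to negative response tables. Evans [8] proved that the nonnegative hidden-variable model has the same dimension as the nested Markov model. This leaves open how much of the latter is reached by real parameters. Such gaps do occur: relational PLPs without auxiliary predicates can require complex parameters [5].

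Our construction builds on earlier ideas. Parameters indexed by connected sets appear in [6,9], and our spaces of corrections match the tangent directions in [8]. Parity constructions along trees of shared noise appear in proofs of non-identifiability [17]. The new step is an exact formula for adding corrections of any size on all connected sets at once (Lemma 4). It has the shape of a polymer expansion from statistical physics, and it can be inverted one set at a time.

## 2. Programs with shared noise

### 2.1. Structures

Let $V$ be a finite set of **observed variables**. Each $v\in V$ has a finite domain of size $d_v\ge2$, and $x$ denotes an assignment to $V$. A distribution is **non-extreme** if every $x$ has positive probability.

A **structure** $G$ is a directed acyclic graph on $V$, together with a collection of subsets of $V$ called **groups**. Members of a group may share noise. We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$.

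Two distinct variables are **linked** if some group contains both. A nonempty set is **connected** if the links among its members connect it. The **districts** of $S\subseteq V$ are its maximal connected subsets. A **sink** of $S$ is a member of $S$ with no child in $S$.

### 2.2. Programs

In a program the observed variables are Boolean atoms. There are also **noise atoms**, each introduced by one probabilistic fact $p:n$. The other rules have the form $p:h\longleftarrow body$, where $h\in V$ and *body* is a conjunction of literals. Every $p$ is a real number with $p\le1$. Following [4], a program without negations is a **negative PLP**.

A program **fits** $G$ if:

1. the observed atoms in the body of a rule are parents of its head; and
2. the rules that read a given noise atom all have the same head, or have their heads in one group.

We use the semantics of [4]. Each rule is kept with weight $p$ or dropped with weight $1-p$, and the weights multiply. Every resulting deterministic program is acyclic, so it has a unique stable model. The program **represents** $\mathrm P$ if, for each $x$, the choices whose model agrees with $x$ have total weight $\mathrm P(x)$.

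The **strength** of a rule is $\sigma=-\ln(1-p)$. Copies of a rule combine by adding their strengths. Given values for the parents and the noise atoms, a head is false with weight $e^{-\sum\sigma}$, where the sum is over its rules with true bodies. Möbius inversion gives the following.

**Lemma 1** ([4, Theorem 2 and Corollary 1]). *Suppose a number $k(\mathit{false}\mid s)>0$ is given for every subset $s$ of some input atoms. There are unique strengths $\sigma_s$ for the rules $h\longleftarrow\bigwedge s$ that make $h$ false with weight $k(\mathit{false}\mid s)$ whenever $s$ is the set of true inputs.*

### 2.3. Models and kernels

It is convenient to work with tables instead of rules. A **(signed) model** on $G$ consists of:

1. finitely many noise variables, each with a finite domain and real weights summing to 1, and each read by one variable or by members of one group; and
2. for each $v$, a real **table** $k_v(x_v\mid x_{\mathrm{pa}(v)},\text{noise read by }v)$ whose sum over $x_v$ is 1.

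A model is **ordinary** if all its weights and table entries are nonnegative. We write $\mathrm E$ for the sum over noise values, weighted by the product of their weights. Whatever the signs, $\mathrm E[fg]=\mathrm E[f]\,\mathrm E[g]$ when $f$ and $g$ involve disjoint sets of noise variables.

The **kernel** of a model $M$ at $S\subseteq V$ is the function

$$Q^M_S(x)=\mathrm E\Big[\prod_{v\in S}k_v\Big].$$

It gives the (possibly signed) distribution of $x_S$ when an intervention fixes the other variables. The model **represents** $Q^M_V$. A program that fits $G$ defines a model on $G$ that represents the same distribution, because rules with different heads are chosen independently.

This setting also covers networks in which hidden variables have parents and unrestricted finite domains, by the reduction in [7]. A hidden variable with table $k$ applies a function $f$ to its parents with weight $\prod_y k(f(y)\mid y)$, and $f$ can be treated as noise. Substituting these functions gives a model in which parents and groups are defined by directed paths through hidden variables. Conversely, hidden variables can generate noise and forward values along those paths. Neither step depends on signs.

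## 3. Motivating negative shared noise

Consider three people. Each pair has a shared history, which may affect whether they smoke, but no noise is shared by all three. We want to model conformity:

$$\mathrm P(\text{all smoke})=\mathrm P(\text{none smokes})=0.365,$$

with probability $0.045$ for each of the other six outcomes.

No ordinary model does this. Let $f_i\in[0,1]$ be the probability that person $i$ smokes, given the two histories involving $i$. Two applications of Cauchy–Schwarz give Finner's inequality [10]:

$$\mathrm E[f_1f_2f_3]\le\prod_i\sqrt{\mathrm E[f_i^2]}\le\sqrt{1/8}<0.354 .$$

**Example 1.** Introduce the noise atoms $-1:\mathit{pressures}(X,Y)$ for $X\ne Y$. Treating truth values as 0 and 1, put $Z_{XY}=\mathit{pressures}(Y,X)-\mathit{pressures}(X,Y)$, and let

$$\mathrm P(\mathit{smokes}(X)\mid\text{noise})=0.5+0.2\sum_{Y\ne X}Z_{XY}.$$

This lies in $[0.1,0.9]$, so Lemma 1 expresses it by negation-free rules. We have $\mathrm E[Z_{XY}]=0$ and $\mathrm E[Z_{XY}Z_{YX}]=4$. Encode the outcomes by $s_i=\pm1$. Multiplying the three tables and applying $\mathrm E$ gives

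$$\tfrac18\big(1+0.64\,(s_1s_2+s_1s_3+s_2s_3)\big),$$

which is the desired distribution.

Negative probabilities have removed an inequality. They do not remove every constraint: two people with no shared history would still be independent.

## 4. Constraints that survive negative probabilities

### 4.1. Coherent families

A collection $\mathcal F$ of subsets of $V$ is **closed** if it contains $\emptyset$ and, for each $S\in\mathcal F$, contains every district of $S$ and the set $S\setminus v$ for every sink $v$ of $S$. Let $\mathcal R(S)$ be the smallest closed collection containing $S$. The main examples are $\mathcal R(V)$ and the collection of all subsets.

**Definition 1.** Let $\mathcal F$ be closed. A family $(Q_S)_{S\in\mathcal F}$ of real functions of $x$ is **coherent** if, for all $S\in\mathcal F$:

- **(C1)** $Q_S$ depends only on the variables in $S\cup\mathrm{pa}(S)$.
- **(C2)** $Q_S=\prod_D Q_D$, where $D$ ranges over the districts of $S$. In particular, $Q_\emptyset=1$.
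- **(C3)** $\sum_{x_v}Q_S=Q_{S\setminus v}$ for every sink $v$ of $S$.

Tian and Pearl [18] used these equalities for ordinary models. The next two statements are theirs, and we check that they hold with signs.

**Proposition 1.** *The kernels of every signed model are coherent.*

**Proof.** (C1) holds because $k_v$ involves only $v$ and its parents. If two members of $S$ read the same noise variable, they are linked and lie in one district. Different districts therefore read disjoint noise, which gives (C2). If $v$ is a sink of $S$, then $x_v$ occurs only in the factor $k_v$, which gives (C3). □

**Lemma 2.** *In a coherent family, suppose $Q_S>0$ everywhere. Then for every $T\in\mathcal R(S)$, the function $Q_T$ is strictly positive and is determined by $Q_S$.*

**Proof.** It suffices to treat one step. Deleting a sink is covered by (C3). For districts, list $S$ in topological order as $v_1,\dots,v_m$, and let $S_i=\{v_1,\dots,v_i\}$. By (C3), each $Q_{S_i}$ is a marginal of $Q_S$, so it is positive.

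Sum (C2) over $x_{v_m},\dots,x_{v_{i+1}}$ in turn. By (C1), each variable occurs in only one factor when its turn comes. Hence $Q_{S_i}=\prod_DQ_{D\cap S_i}$, and no factor vanishes. Between $i-1$ and $i$, only the factor of the district containing $v_i$ changes. Therefore

$$Q_D=\prod_{i:\,v_i\in D}\frac{Q_{S_i}}{Q_{S_{i-1}}}>0.\qquad\square$$

**Example 2.** Take $a\to b\to c\to d$ with the single group $\{b,d\}$. For a non-extreme distribution, $Q_{\{b,d\}}=\mathrm P(x_b\mid x_a)\,\mathrm P(x_d\mid x_a,x_b,x_c)$. Since $b$ is a sink of $\{b,d\}$, the sum of this expression over $x_b$ is $Q_{\{d\}}$, which cannot depend on $x_a$. This is the constraint of [19].

### 4.2. Nested Markov distributions

We use the recursive definition from [8,9].

**Definition 2.** The only function **nested for** $\emptyset$ is 1. A nonnegative function $f$ is **nested for** $S\neq\emptyset$ if:

1. it depends only on $S\cup\mathrm{pa}(S)$;
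2. when $S$ has several districts, $f=\prod_Df_D$ with each $f_D$ nested for the district $D$; and
3. for every sink $v$ of $S$, the function $\sum_{x_v}f$ is nested for $S\setminus v$.

A distribution is **nested Markov** if it is nested for $V$.

**Proposition 2.** *A non-extreme distribution $\mathrm P$ is nested Markov if and only if some coherent family on $\mathcal R(V)$ has $Q_V=\mathrm P$.*

The content is that different routes to a set give the same function. This is known [16], and Appendix A gives a proof in our notation.

## 5. Corrections

### 5.1. Corrections are sums of local products

For a connected set $K$, let $W_K$ be the vector space of real functions that depend only on $K\cup\mathrm{pa}(K)$ and sum to zero over $x_v$ for every sink $v$ of $K$. We call its members **corrections** on $K$.

A **local factor** at $v$ is a function of $x_v$ and $x_{\mathrm{pa}(v)}$ that sums to zero over $x_v$. Adding a multiple of it to $k_v$ gives another table.

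Since $d_v\ge2$, we can fix a function $e_v(x_v)$ that sums to zero and never vanishes, for instance $(1,\dots,1,1-d_v)$.

**Lemma 3.** *$W_K$ has a basis of products $\prod_{v\in K}\psi_v$, where each $\psi_v$ is a local factor at $v$.*

**Proof.** Each such product is in $W_K$, since a sink occurs only in its own factor. We show that the products span $W_K$.

Let $L=K\cup\mathrm{pa}(K)$. Write $f\in W_K$ as a sum of products $\prod_{u\in L}g_u(x_u)$. For each sink $v$, subtract the average over $x_v$ from both sides. This leaves $f$ unchanged, so we may assume that in every product $g_v$ sums to zero for all sinks $v$.

Every $u\in L$ that is not a sink of $K$ has a child $c(u)\in K$. Distribute the factors of one product among the members of $K$ as follows:

- A sink $v$ keeps $g_v$.
- A non-sink $u\in K$ keeps $e_u$ and passes $g_u/e_u$ to $c(u)$.
- A variable $u\in L\setminus K$ passes $g_u$ to $c(u)$.

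Each $v\in K$ now holds a zero-sum function of $x_v$ times a function of its parents. This is a local factor, and the total product is unchanged. □

Fix such bases. We call the basis elements **terms**. A term $t$ has a connected set $K_t$ and local factors $\psi_{t,v}$. A choice $w=(w_K)$ of one correction for each connected set then has coordinates $\theta_t$:

$$w_K=\sum_{t:\,K_t=K}\theta_t\prod_{v\in K}\psi_{t,v}.$$

### 5.2. Adding corrections to a model

For a model $M$ and corrections $w$, define

$$\Phi^M_S(w)=\sum_{\mathcal K}\;Q^M_{S\setminus\bigcup\mathcal K}\prod_{K\in\mathcal K}w_K, \tag{1}$$

where $\mathcal K$ ranges over all collections of pairwise disjoint connected subsets of $S$, including the empty collection.

A **carrier** is a real-valued noise variable $Z$ with $|Z|\le1$, $\mathrm E[Z]=0$ and $\mathrm E[Z^2]=\lambda\ne0$. We use two carriers:

1. A fair coin with values $\pm1$ has $\lambda=1$.
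2. The difference of two noise atoms, each with probability $p<0$, has $\lambda=2p(1-p)$.

The second carrier stays bounded while $|\lambda|$ grows without limit. No ordinary random variable does this.

**Lemma 4.** *For every model $M$, corrections $w$ and carrier $Z$, there is a model $M'$ on $G$ with $Q^{M'}_S=\Phi^M_S(w)$ for all $S\subseteq V$. Its additional noise consists of copies of $Z$, each read by two linked variables.*

**Proof.** For each term $t$, choose a spanning tree $T_t$ of the links in $K_t$. For each edge $\ell$ of $T_t$, add an independent copy $Z_{t,\ell}$ of $Z$, read by the two ends of $\ell$. Choose real numbers $c_{t,v}$, for $v\in K_t$, such that

$$\prod_{v\in K_t}c_{t,v}=\theta_t\lambda^{1-|K_t|},\qquad |c_{t,v}|=\big|\theta_t\lambda^{1-|K_t|}\big|^{1/|K_t|}. \tag{2}$$

Define

$$k'_v=k_v+\sum_{t:\,v\in K_t}c_{t,v}\,\psi_{t,v}\prod_{\ell\in T_t:\ v\in \ell}Z_{t,\ell}. \tag{3}$$

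These are tables, because the $\psi_{t,v}$ are local factors.

Expand $\prod_{v\in S}k'_v$. In each summand, every $v\in S$ selects either $k_v$ or one term. The exponent of $Z_{t,\ell}$ is the number of ends of $\ell$ that lie in $S$ and select $t$. If any exponent equals 1, then $\mathrm E$ sends the summand to zero.

Since $T_t$ is connected, in a surviving summand each term $t$ is selected either by no variable or by all of $K_t$. The surviving summands thus correspond to collections of terms whose sets are disjoint subsets of $S$. A selected term has $|K_t|-1$ edges, each contributing $\lambda$. By (2), its total contribution is $\theta_t\prod_v\psi_{t,v}$.

The variables that select $k_v$ involve only the old noise, and contribute the kernel of $M$ at the set they form. Grouping the terms by their sets gives (1). □

The proof works for any finite list of terms, whether or not they are linearly independent.

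## 6. Signed models can represent all coherent families

### 6.1. Solving for the corrections

The expression $\Phi^M_S(w)$ involves only corrections on subsets of $S$. If $S$ is connected, $w_S$ appears only as a summand of its own. We can therefore solve for the corrections from small sets to large ones, much as [4] solves for strengths.

---

**Algorithm 1** Convert a coherent family to corrections.

Input: a model $M$, a coherent family $Q$ on a closed collection $\mathcal F$, and corrections $w_K$ for the connected sets $K\notin\mathcal F$ (zero unless specified)

1. $w_K\leftarrow0$ for all connected $K\in\mathcal F$
2. **for** each connected $K\in\mathcal F$, in order of increasing size, **do** $w_K\leftarrow Q_K-\Phi^M_K(w)$
3. **return** $w$

---

**Lemma 5.** *The output satisfies $w_K\in W_K$ for all connected $K$, and $\Phi^M_S(w)=Q_S$ for all $S\in\mathcal F$.*

**Proof.** We prove by induction on $m$ that, once the sets of size at most $m$ have been processed, every $w_K$ lies in $W_K$ and the equality holds for $|S|\le m$. This is clear for $m=0$.

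Let $w^-$ be the state after size $m-1$. By Lemma 4 and Proposition 1, the family $\Phi^M(w^-)$ is coherent. Let $S\in\mathcal F$ have size $m$.

If $S$ has several districts, then $\Phi^M_S$ involves no correction of size $m$. By (C2) and the induction hypothesis,

$$\Phi^M_S(w^-)=\prod_D\Phi^M_D(w^-)=\prod_DQ_D=Q_S .$$

If $S$ is connected, the algorithm sets $w_S=Q_S-\Phi^M_S(w^-)$, which makes the equality hold. By (C1), $w_S$ depends only on $S\cup\mathrm{pa}(S)$. For a sink $v$ of $S$, (C3) gives

$$\sum_{x_v}w_S=Q_{S\setminus v}-\Phi^M_{S\setminus v}(w^-)=0.$$

Hence $w_S\in W_S$. □

Let $U$ be the **uniform model**, which has no noise and has $k_v=1/d_v$.

**Theorem 1.** *Let $G$ be a structure and $\mathcal F$ a closed collection. A family $(Q_S)_{S\in\mathcal F}$ consists of the kernels of some signed model on $G$ if and only if it is coherent. In that case:*

1. *The model can be chosen so that all its noise variables are fair coins, each read by two variables.*
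2. *If $Q_{\{v\}}>0$ whenever $\{v\}\in\mathcal F$, the model can instead be chosen to have strictly positive tables and Boolean noise variables that all have the same negative probability, each read by two variables.*

**Proof.** Necessity is Proposition 1. For sufficiency, run Algorithm 1 with $M=U$, and apply Lemmas 5 and 4. The first carrier gives item 1.

For item 2, use the second carrier and let $p\to-\infty$. By (2), $c_{t,v}\to0$ whenever $|K_t|\ge2$. The terms with $K_t=\{v\}$ contribute exactly $w_{\{v\}}$ to (3). Thus $k'_v$ tends to $1/d_v+w_{\{v\}}$ for every value of the noise. This limit is $Q_{\{v\}}$ if $\{v\}\in\mathcal F$, and $1/d_v$ otherwise. So all tables are positive once $p$ is sufficiently negative. The kernels are exact for every $p<0$. □

When $\mathcal F$ contains all subsets, the theorem describes every possible joint behavior of a signed model under all interventions.

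### 6.2. Canonical form

**Corollary 1.** *The map $w\mapsto(\Phi^U_S(w))_{S\in\mathcal F}$ is a bijection from $\bigoplus_K W_K$, over the connected $K\in\mathcal F$, to the coherent families on $\mathcal F$. Both the map and its inverse are polynomial.*

**Proof.** Its values are coherent by Lemma 4 and Proposition 1, and it is onto by Lemma 5. Equation (1) forces each assignment made by Algorithm 1, so the algorithm computes the inverse. □

We call the coordinates $\theta_t$ of $w$ the **canonical coordinates** of the family. Unlike the kernel entries, they are subject to no equations.

## 7. Negative PLPs can represent all non-extreme nested Markov distributions

### 7.1. Propositional programs

**Theorem 2.** *For a structure $G$ and a non-extreme distribution $\mathrm P$, the following are equivalent:*

1. *$\mathrm P$ is nested Markov.*
2. *$\mathrm P$ is represented by a signed model on $G$.*

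*If the observed variables are Boolean, they are also equivalent to:*

3. *$\mathrm P$ is represented by a negative PLP that fits $G$, in which each noise atom is used by at most two heads, and each head has probability in $(0,1)$ given any values of its parents and noise atoms.*

**Proof.** If 2 holds, the kernels of the model are coherent, and Proposition 2 gives 1. If 1 holds, Proposition 2 gives a coherent family on $\mathcal R(V)$, which is strictly positive by Lemma 2. Item 2 of Theorem 1 then gives a model, proving 2. Its tables are strictly positive, so in the Boolean case Lemma 1 converts them to negation-free rules, proving 3. Finally, 3 implies 2 by Section 2.3. □

The program can be large. However, if district sizes and numbers of parents are bounded, each head reads a bounded number of atoms, and the program has $O(|V|)$ rules.

Without directed edges, zeros cause no difficulty. This extends the tree theorem of [3] to all correlation scenarios.

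**Corollary 2.** *If $G$ has no directed edges, a distribution (possibly extreme) is represented by a signed model if and only if its marginal on every $S$ is the product of its marginals on the districts of $S$.*

**Proof.** Every member of every set is a sink. So $\mathcal R(V)$ contains all subsets, and (C3) says that the $Q_S$ are the marginals. These satisfy (C1), and the stated condition is (C2). Apply Theorem 1. □

### 7.2. Relational programs with fixed populations

Fix a population $\{1,\dots,n\}$, and let $V$ be the ground atoms of some observed predicates. In a grounding, distinct logical variables denote distinct individuals, and each substitution gives its own copy of a rule.

**Theorem 3.** *Suppose $G$ and a non-extreme distribution $\mathrm P$ are invariant under permutations of the population. Then $\mathrm P$ is nested Markov if and only if it is represented by a relational negative PLP, without constants and with auxiliary noise predicates of arity $n$, whose grounding fits $G$.*

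**Proof.** One direction follows from Theorem 2. For the other, the family on $\mathcal R(V)$ is determined by $\mathrm P$, so permutations of the population permute its members. They therefore also permute the corrections $w_K$ produced by Algorithm 1 with $M=U$.

Choose terms, trees and numbers $c_{t,v}$ for $w/n!$, and take one translated copy of all this data for each permutation $\gamma$. The translated terms add up to $w$. Apply Lemma 4 with the second carrier. As in Theorem 1, the tables are positive when $p$ is sufficiently negative.

Each noise atom now has one copy for each $\gamma$. Name these copies by a new predicate applied to $(\gamma(1),\dots,\gamma(n))$. Permutations of the population then permute the tables. By the uniqueness in Lemma 1, they also permute the ground rules and preserve their strengths.

Pick one rule, of strength $\sigma$, from each orbit, and replace its individuals by logical variables. Its grounding produces every rule in the orbit the same number $r$ of times. Giving it strength $\sigma/r$ recovers the ground program, since strengths add. □

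Shared noise predicates thus avoid the complex numbers of [5], even when the dependency structure is prescribed.

### 7.3. The assumptions are needed

Theorem 1 also characterizes the representable extreme distributions: they are those that extend to a real coherent family on $\mathcal R(V)$. They need not be nested Markov in the sense of Definition 2.

**Example 3.** Take variables $u_1,u_2,u_3\in\{0,1\}$ with a complete acyclic graph on them. Add variables $s_1,s_2,s_3\in\{\pm1\}$, edges $u_i\to s_i$, and the group $K=\{s_1,s_2,s_3\}$. Adding the corrections $-\frac14u_iu_js_is_j$ on the three pairs to the uniform model gives

$$Q_K=\tfrac18\Big(1-\sum_{i<j}u_iu_js_is_j\Big).$$

Choose the tables of the $u_i$ so that $u$ is uniform on the seven values other than $111$. The resulting distribution is nonnegative.

If it were nested Markov, its factor $f_K\geq0$ would equal $Q_K$ for $u\ne111$. The marginal of $f_K$ on $s_1,s_2$ cannot depend on $u_3$. Comparing $u=111$ with $u=110$ shows that at $u=111$ it is supported on $s_1\ne s_2$. The same holds for the other two pairs, which is impossible.

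With cycles, equalities no longer characterize even the non-extreme distributions.

**Example 4.** Consider negation-free programs under the least-model semantics, with no shared noise, in which $a$ reads $b$ and $c$, $b$ reads $a$, and $c$ reads no observed atom. Let $\alpha_i$ be the weight with which $a$ is not derived when $b$ is false and $c$ has value $i$. Let $\beta_j$ be the weight with which $b$ is not derived when $a$ has value $j$. Then

$$\mathrm P(\neg a,\neg b\mid c=i)=\alpha_i\beta_0,\qquad \mathrm P(a,\neg b\mid c=i)=(1-\alpha_i)\beta_1,$$

so a non-extreme $\mathrm P$ satisfies

$$\mathrm P(\neg a,\neg b\mid c=i)/\beta_0+\mathrm P(a,\neg b\mid c=i)/\beta_1=1\qquad(i=0,1).$$

These equations have no solution if both probabilities are $0.1$ for $i=0$ and both are $0.2$ for $i=1$.

Yet this structure imposes no polynomial equality beyond normalization. Give its seven possible rules over $a,b,c$ probabilities in $(0,1)$. Then $\alpha_0\ne\alpha_1$, so the two equations determine $\beta_0,\beta_1$, and hence $\alpha_0,\alpha_1$. The values $\mathrm P(c)$ and $\mathrm P(\neg a,b\mid c=i)$ determine the other three parameters. The parametrization is continuous and injective, so its image is open in the seven-dimensional simplex.

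## 8. Consequences for nonnegative probabilities

This section concerns acyclic structures with arbitrary finite domains.

### 8.1. There are no other polynomial equalities

Kang and Tian [12] studied polynomial constraints among interventional distributions. The next theorem gives generators for all of them.

**Theorem 4.** *Let $\mathcal F$ be closed, for example the collection of all subsets of $V$.*

1. *If $M$ is an ordinary model with positive tables, every coherent family on $\mathcal F$ sufficiently close to the kernels of $M$ comes from an ordinary model.*
2. *A polynomial in the unknowns $Q_S(x)$, $S\in\mathcal F$, vanishes on all ordinary models if and only if it lies in the ideal generated by the equations* (C1)–(C3).

**Proof.** For item 1, run Algorithm 1 with the model $M$. Its output is continuous in $Q$, and is zero when $Q=Q^M$. Apply Lemma 4 with fair coins. By (2) and (3), the tables stay positive when the corrections are small.

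For item 2, let $J$ be the ideal. Its members vanish on ordinary models by Proposition 1. Conversely, let $F$ vanish on ordinary models, and write $\Phi(\theta)$ for the family with canonical coordinates $\theta$. By item 1 with $M=U$, the polynomial $F(\Phi(\theta))$ vanishes near $\theta=0$. It is therefore the zero polynomial.

Let $B$ be the polynomial ring modulo $J$. The classes of the unknowns form a coherent family $\bar Q$ with values in $B$. The proof of Lemma 5 applies to $\bar Q$, for two reasons. First, the coherence of $\Phi(\theta)$ is a polynomial identity in $\theta$, so it holds over $B$. Second, a $B$-valued solution of the real linear equations defining $W_K$ is a $B$-linear combination of the basis of $W_K$.

Hence $\bar Q=\Phi(\bar\theta)$ for some $\bar\theta$ with entries in $B$. Then $F(\bar Q)=0$, which means $F\in J$. □

For $\mathcal F=\mathcal R(V)$ and $M=U$, item 1 recovers the dimension theorem of Evans [8].

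### 8.2. Unidentified effects are unidentified almost everywhere

Suppose the kernels on a closed collection $\mathcal F$ are known. By Lemma 2, this is the case when $\mathcal F$ is generated by experiments with non-extreme outcome distributions.

Let $Y\ne\emptyset$ and $I$ be disjoint subsets of $V$. The **effect** of $I$ on $Y$ is the marginal of $Q_{V\setminus I}$ on $Y$. Let $A$ consist of $Y$ and all variables with a directed path to $Y$ inside $V\setminus I$. Deleting sinks shows that the effect equals $\sum_{x_{A\setminus Y}}Q_A$, a function of $x_Y$ and $x_I$.

If every district of $A$ is in $\mathcal F$, then (C2) determines the effect. The completeness theorems for identification [11,13,14,17] show that otherwise *some* pair of models agrees on the data and disagrees on the effect. We show that almost every model belongs to such a pair, for every choice of domain sizes.

**Theorem 5.** *Suppose some district of $A$ is not in $\mathcal F$. There is a nonzero polynomial $\Delta$, in the canonical coordinates of the family of all kernels, with the following property. For every model $M$ with $\Delta\ne0$, some entry of the effect satisfies:*

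1. *Signed models that agree with $M$ on $\mathcal F$ give it every real value.*
2. *If $M$ is ordinary with positive tables, ordinary models that agree with $M$ on $\mathcal F$ give it every value in some open interval.*

The proof is in Appendix A. The proof of Theorem 4 shows that ordinary models with positive tables fill a nonempty open set of canonical coordinates. The exceptions $\Delta=0$ have measure zero in that set.

## 9. Conclusions

For an acyclic structure with finite domains, signed models generate exactly the coherent families of kernels. Among non-extreme distributions they represent exactly the nested Markov ones, and over Boolean variables negation-free programs with pairwise noise suffice. The nested Markov model is usually defined by its constraints. On non-extreme distributions, it is also the hidden-variable model itself with the sign restriction removed.

A user can therefore decide whether a structure supports a given non-extreme distribution without searching for noise variables. It is enough to compute the kernels by Lemma 2 and check (C1)–(C3). If the check succeeds, Algorithm 1 and Lemma 4 build a model. There is a price: by Theorem 5, the signed models that fit the data generically place no bound on an unidentified effect.

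One open problem is to characterize the distributions of a given cyclic structure. Example 4 shows that the answer must involve more than equalities.

A second is to determine how many noise atoms are needed, and how negative their probabilities must be. We have not tried to minimize either.

A third is to reduce the arity of the noise predicates in Theorem 3, which grows with the population.

## Appendix A

### A.1. Proof of Proposition 2

If the coherent family exists, it is positive by Lemma 2, and induction on $|S|$ shows that each $Q_S$ is nested for $S$.

For the converse we use the following fact:

$(*)$ If $T\in\mathcal R(S)$ is connected and $T\subseteq S'\subseteq S$, then $T\in\mathcal R(S')$.

To see this, take a sequence of steps from $S$ to $T$ and imitate it starting from $S'$. When the sequence deletes a sink, delete that variable if it is present. When the sequence passes to a district, pass to the district containing $T$. The imitating set always contains $T$ and is contained in the original one, so it ends at $T$.

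We now show, by induction on $|S|$, that a strictly positive $f$ nested for $S$ is the member $Q_S$ of a coherent family on $\mathcal R(S)$. The case $S=\emptyset$ is trivial.

**Case 1: $S$ has several districts.** Write $f=\prod_Df_D$ as in Definition 2. Each $f_D$ is strictly positive. By induction and Theorem 1, whose proof does not use this proposition, some model $M_D$ has kernel $f_D$ at $D$. Combine these models using disjoint copies of their noise, taking the table of each $v\in D$ from $M_D$ and uniform tables outside $S$. The combined model has kernel $f$ at $S$, and its kernels are coherent.

**Case 2: $S$ is connected.** Then $\mathcal R(S)$ consists of $S$ and the members of $\mathcal R(S\setminus v)$ for the sinks $v$ of $S$. By induction, each $\sum_{x_v}f$ extends to a coherent family $Q^v$ on $\mathcal R(S\setminus v)$.

Let $v\ne v'$ be sinks, and let $T$ lie in both of their collections. If $T$ is connected, $(*)$ gives $T\in\mathcal R(S\setminus\{v,v'\})$. Both families assign the positive function $\sum_{x_v,x_{v'}}f$ to $S\setminus\{v,v'\}$, so they agree at $T$ by Lemma 2. For any other $T$, they agree on its districts, and hence at $T$ by (C2).

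The families $Q^v$ therefore form a single family, and adding $Q_S=f$ keeps it coherent. □

### A.2. Proof of Theorem 5

Let $K\notin\mathcal F$ be a district of $A$. For each $u\in A\setminus Y$ choose a child $c(u)\in A$. For $v\in A$ define the local factor

$$\psi_v=e_v(x_v)\prod_{u\in A\setminus Y:\ c(u)=v}e_u(x_u),$$

and put $\delta=\prod_{v\in K}\psi_v\in W_K$. Fix $x_I$, and define

$$\Delta=\sum_{x_A}\ \delta\; Q_{A\setminus K}\prod_{y\in Y}e_y(x_y).$$

By Corollary 1, $\Delta$ is a polynomial in the canonical coordinates.

To see that $\Delta$ is nonzero, take the model without noise whose tables are $1/d_v+\varepsilon\psi_v$ on $A$ and uniform elsewhere. For this model $\Delta$ is a polynomial in $\varepsilon$. Its coefficient of $\varepsilon^{|A\setminus K|}$ is

$$\sum_{x_A}\prod_{v\in A}\psi_v\prod_{y\in Y}e_y=\sum_{x_A}\prod_{v\in A}e_v(x_v)^2>0 .$$

Now let $M$ be any model with $\Delta\ne0$, and let $\tau$ be real. Run Algorithm 1 with the model $M$, the family $(Q^M_S)_{S\in\mathcal F}$, and the specified correction $w_K=\tau\delta$. By Lemmas 4 and 5, the output gives a model $M_\tau$ that agrees with $M$ on $\mathcal F$.

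By induction on size, $w_{K'}=0$ unless $K\subseteq K'$. Since $K$ is a district of $A$, the only connected subset of $A$ that contains $K$ is $K$ itself. Equation (1) therefore gives

$$Q^{M_\tau}_A=Q^M_A+\tau\,\delta\,Q^M_{A\setminus K}.$$

So the effect is affine in $\tau$, with slope $\sum_{x_{A\setminus Y}}\delta\,Q^M_{A\setminus K}$. Since $\Delta\ne0$, this slope is nonzero for some $x_Y$. This proves item 1.

All the corrections are polynomials in $\tau$ that vanish at $\tau=0$. If $M$ is ordinary with positive tables and the carrier is a fair coin, then (2) and (3) show that $M_\tau$ is ordinary for small $|\tau|$. This proves item 2. □
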